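# Orienting the Multivariate Histogram: A Transition at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine grids that are optimal to first order for a multivariate histogram form a family indexed by an orthogonal matrix, the orientation. We determine which member exact optimization selects when the density is smooth and rapidly decreasing. Mean squared error breaks the tie through a quartic form in the bin edges. The grid that is best for the sample in hand follows this form in five or more dimensions. In two and three dimensions its orientation is asymptotically uniform, whatever the density; in four it minimizes the quartic form plus a Gaussian field. We also find the limit for cross-validation over bins of the optimal order of size. In two and three dimensions, for elliptical densities among others, it selects the orientation that is worst for the sample on average over bin origins.

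Key Words: Density Estimation; Affine Grids; Cross-Validation; Extremes of Random Fields.

## 1. Introduction

A statistician who bins multivariate data must decide how large the bins should be and which way they should point. The first decision has a classical theory, due to Scott(1979) and Freedman and Diaconis(1981). The second is attractive for another reason: if the best grid points in certain directions, one hopes that those directions say something about the population.

Terrell(1985) studied all grids whose bins are translates of $A[0,1)^d$. He showed that the leading term of the mean error is least when $AA^T$ is a certain multiple of the inverse of the **histogram information matrix** $I_f=\int\nabla f\nabla f^T$. This determines $A$ only up to multiplication on the right by an orthogonal matrix, which we call the **orientation**. Among the tied grids he singled out those with rectangular bins, which carry his method of projection pursuit, and those with rhombic bins, which he recommended for further study. Which of the tied grids is really the best?

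Later work seems not to have asked. Scott(1988) and Hüsemann and Terrell(1991) compared bin shapes and sizes to first order. Rudemo(1982) introduced least squares cross-validation, and Stone(1985) proved it optimal to first order for histograms; results of that precision cannot separate tied grids. Keskin(2021) rotates partitions in order to estimate entropy, using a different criterion. For kernel estimators, Hall and Marron(1987) found the joint limit law of the best and the cross-validated bandwidths, and Duong and Hazelton(2005) found rates for selectors of full bandwidth matrices. Those results concern small fluctuations about a deterministic optimum. Here the first-order optimum is a manifold, and the criterion jumps whenever a bin boundary crosses an observation.

We shall answer the question for densities whose derivatives of all orders decrease rapidly. With bins of width about $h$, the tie is broken by a bias term of relative size $h^2$ and by sampling noise of relative size $h^{d/2}$. The noise has a smooth part and a rough part, and the minimum of the rough part is larger than the smooth part by a factor of order $\sqrt{\log n}$. Our main step locates this minimum so precisely that it cancels from the comparison of orientations. It follows that the best orientation for a sample is asymptotically uniform when $d=2,3$, is random but influenced by the bias when $d=4$, and minimizes the bias term when $d\ge5$. For cross-validation over bins of order $h$, the cancellation holds only on an explicit set of orientations, and when $d\le4$ all others are excluded in the limit.

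## 2. Multivariate Histograms to Second Order

Throughout, $d\ge2$ and $X_1,\dots,X_n$ is a random sample from a density $f$ in the Schwartz class. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean or operator norm, and $\partial_a$ for $a\cdot\nabla$. Positive constants $c,C$ may change from line to line.

A grid is a pair $G=(A,\theta)$, with $A$ nonsingular and $\theta\in\mathbb R^d$ taken modulo $\mathbb Z^d$. Let $B=A^{-1}$ have rows $b_i$, let $v=|\det A|$, and put $t(x)=Bx+\theta$. The bin containing $x$ has label $\lfloor t(x)\rfloor\in\mathbb Z^d$. If bin $z$ has count $\nu_z$ and probability $p_z$, the histogram $\hat f$ equals $\nu_z/(nv)$ there. Put $r=f-E\hat f$, and let $K(x,y)$ indicate that $x$ and $y$ share a bin. Our three criteria are

$$ISE=\|\hat f-f\|^2=\|r\|^2+\frac1{n^2v}\sum_z(\nu_z-np_z)^2,\qquad IMSE=E(ISE),$$

and the leave-one-out cross-validation score

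$$CV=\frac1{nv}-\frac{n+1}{n^2(n-1)v}\sum_{i\ne j}K(X_i,X_j).$$

A **minimizer** is any measurable choice of grid that comes within $n^{-2}$ of the infimum.

A linear change of variables multiplies each criterion by a constant. Since $I_f$ is positive definite, we may choose coordinates in which $I_f=6I$. In these coordinates put

$$h=n^{-1/(d+2)},\qquad L=\log(1/h),\qquad R=\int f^2,\qquad U=A/h,$$

and let $u_i$ be the columns of $U$. Terrell's optimal grids are those with $U$ orthogonal.

**Def:** The **orientation** $P$ of a grid is the orthogonal factor in the polar decomposition of $U$, taken modulo permutations and sign changes of its columns $P_i$. The **uniform** law on orientations is the image of Haar measure. For a fixed $M>1$, a grid is **moderate** if $|U|\le M$ and $|U^{-1}|\le M$.

Let $s,s'$ be independent and uniform on the unit cube, and let $\eta=s-s'$. Uniformly over moderate grids,

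$$\|r\|^2=\frac v2\sum_zE\{f(A(z-\theta+s))-f(A(z-\theta+s'))\}^2=\tfrac12E\|f(\cdot+A\eta)-f\|^2+O(h^6).$$

The second step is Poisson summation. The functions $(f(\cdot+y)-f)^2$, $|y|\le1$, are bounded in the Schwartz class, and the dual lattice satisfies $|B^Tm|\ge c|m|/h$.

We have $E(\eta\cdot y)^2=|y|^2/6$ and $E(\eta\cdot y)^4=|y|^4/12-\sum y_i^4/60$. Plancherel's formula and the Taylor expansion of the cosine therefore give

$$\|r\|^2=\tfrac12h^2\operatorname{tr}U^TU+h^4Q(U)+O(h^6),\tag{1}$$

$$Q(U)=\frac1{1440}\sum_i\|\partial_{u_i}^2f\|^2-\frac1{288}\Big\|\sum_i\partial_{u_i}^2f\Big\|^2 .$$

For orthogonal $U$ the last sum is the Laplacian of $f$, so only the first term of $Q$ depends on the orientation. We must also exclude long bins.

**Lemma 1:** For every grid, $\|r\|\ge c\min(|A|,1)$.

**Proof:** Choose a ball $D$ with $\int_D(\partial_ef)^2\ge5$ for all unit vectors $e$. Let $a$ be the longest column of $A$, and put $e=a/|a|$ and $\delta=\epsilon\min(|a|,1)$. On each line parallel to $a$, the points $x$ for which $x$ and $x+\delta e$ lie in different bins form intervals of length $\delta$ and period $|a|$. They occupy volume at most $C\epsilon$ in $D$. For a small fixed $\epsilon$, the integral of $(f(x+\delta e)-f(x))^2$ over the rest of $D$ is thus at least $4\delta^2$. The integrand there equals $(r(x+\delta e)-r(x))^2$, so the integral is at most $4\|r\|^2$. Q.E.D.

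The integrated variance is $1/(nv)-(R-\|r\|^2)/n$. With Lemma 1, this shows that minimizers of $IMSE$ are moderate for some $M$. For such grids

$$IMSE=h^2\Phi(U)+h^4Q(U)-R/n+O(h^6),\qquad \Phi(U)=|\det U|^{-1}+\tfrac12\operatorname{tr}U^TU .$$

As a function of the singular values, $\Phi$ is strongly convex and stationary at $(1,\dots,1)$. Hence, on moderate grids,

$$c|U-P|^2\le\Phi(U)-(1+d/2)\le C|U-P|^2.\tag{2}$$

Since $Q$ is Lipschitz there, a minimizer has $|U-P|=O(h^2)$. We have proved

**Theorem 1:** The infimum of $IMSE$ over all affine grids is

$$(1+d/2)h^2-R/n+h^4\min_PQ(P)+O(h^6),$$

and the orientation of a minimizer approaches the set of orientations that minimize $Q$.

## 3. Sampling Fluctuations

For $S\subset\{1,\dots,d\}$ put

$$\operatorname{dist}_S(G,G')=\sum_{i\in S}(|b_i-b_i'|+|\theta_i-\theta_i'|)+h\sum_{i\notin S}|b_i-b_i'|,$$

and omit the subscript when $S$ is the whole set.

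**Lemma 2:** Consider grids with $|A|\le1$ and $|B|\le n$. The set of $x$ at which $\lfloor t_i(x)\rfloor$ can be changed by moving $(b_i,\theta_i)$ at most $\delta$ has probability $O(\delta)$. With probability tending to one, any two such grids at distance at most $n^{-2}$ give different labels to at most $C$ observations.

**Proof:** Since $|b_i|\ge1$, the set in question meets a unit cube at distance $s$ from the origin in volume $O(\delta(1+s))$. Summing over cubes gives the first claim. For the second, take an $n^{-2}$-net of grids, of size $n^{O(1)}$. At each net point, the chance that $k$ observations fall in the sets just described, with $\delta=2n^{-2}$, is at most $(C/n)^k$. Take $k$ large. Q.E.D.

**Lemma 3:** For a minimizer of $ISE$ over all grids, $|U|$ and $|U^{-1}|$ are bounded in probability.

**Proof:** The infimum is $O_P(h^2)$ by Theorem 1, so Lemma 1 bounds $|U|$. Since $\|\hat f\|^2\ge1/(nv)$, we may discard grids with $nv\le(1+\sqrt R)^{-2}$. It suffices to show that, with probability tending to one, all remaining grids with $|U|\le M$ and $v\le\epsilon h^d$ have $ISE\ge ch^2/\epsilon$, where $c$ does not depend on $\epsilon$. These grids satisfy $|B|\le|A|^{d-1}/v\le n$ for large $n$.

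Fix a ball on which $f\ge c$. Let $\Delta=\sum|\nu_z/n-p_z|$, summed over the labels of bins inside it. The number of these bins is of order $1/v$. Each has $E|\nu_z-np_z|\ge c\sqrt{nv}$, by Hölder's inequality with the second and fourth moments. Thus $E\Delta\ge ch/\sqrt\epsilon$.

One observation changes $\Delta$ by at most $2/n$, so the bounded differences inequality gives $\Pr(\Delta<E\Delta/2)\le e^{-cnh^2}$. Since $nh^2=h^{-d}$, we may sum this over an $n^{-2}$-net. By Lemma 2, moving from a net point to a neighboring grid, with the same set of labels, changes $\Delta$ by $O(1/n)$. It changes $v$ by a factor $1+o(1)$. Finally, the Cauchy–Schwarz inequality gives $\Delta^2\le C\cdot ISE$. Q.E.D.

From now on grids are moderate, and estimates are uniform over them. Call a pair $q=(g,\ell)$ **local** if $g(x,y)$ is symmetric, $|g|\le C1\{|x-y|\le Ch\}$, and $|\ell(x)|\le C$. With $X,X'$ independent observations, put

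$$\bar g(x,y)=g(x,y)-Eg(x,X)-Eg(X,y)+Eg(X,X'),\qquad\bar\ell=\ell-E\ell(X),$$

$$T(q)=\frac1{nh^{d/2}}\sum_{i\ne j}\bar g(X_i,X_j)+\frac1{\sqrt n}\sum_i\bar\ell(X_i).$$

Since $\bar g=g+O(h^d)$, direct calculation gives

$$\operatorname{Cov}(T(q),T(q'))=\langle q,q'\rangle-E\ell\,E\ell'+O(h),\tag{3}$$

$$\langle q,q'\rangle=2\iint(gg')(x,x+hu)f(x)^2\,du\,dx+\int\ell\ell'f .$$

**Lemma 4:** Let $T$ be a vector of a fixed number of such statistics, with covariance matrix $\Sigma$. Each of its moments is bounded. There is a vector $T^*$ with $\Pr(T^*\ne T)=O(n^{-k})$ for every $k$, such that

$$\log Ee^{\lambda\cdot T^*}=\tfrac12\lambda^T\Sigma\lambda+o(1)\tag{4}$$

uniformly over local pairs and $|\lambda|\le L^2$.

**Proof:** For one coordinate, let $\zeta_i=h^{-d/2}\bar g(X_i,\cdot)$ and $F_j=\sum_{i<j}\zeta_i$. Then $T(q)$ is the sum of the martingale differences

$$D_j=2n^{-1}F_j(X_j)+n^{-1/2}\bar\ell(X_j).$$

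By Rosenthal's inequality, $D_j=O(n^{-1/2})$ in every $L^p$. Burkholder's inequality then bounds the moments of $T$.

Write $(\cdot,\cdot)$ for the inner product of $L^2(f)$. The conditional variance of $D_j$ is

$$4n^{-2}(F_j,F_j)+4n^{-3/2}(F_j,\bar\ell)+n^{-1}(\bar\ell,\bar\ell).$$

We have $(\zeta_i,\bar\ell)=O(h^{d/2})$ and $|(\zeta_i,\zeta_l)|\le C1\{|X_i-X_l|\le Ch\}+Ch^d$. Rosenthal's inequality, given $X_l$, shows that $(F_l,\zeta_l)=O(\sqrt{nh^d})$ in $L^p$. Apply Burkholder's inequality to

$$(F_j,F_j)=\sum_{l<j}\{(\zeta_l,\zeta_l)+2(F_l,\zeta_l)\}.$$

It follows that the conditional variance differs from its mean by $O(h^{d/2}/n)$ in $L^p$. By polarization the same holds for conditional covariances.

Now let $D_j$ be the vector of differences. Call step $j$ regular if $D_j1\{|D_j|\le n^{-2/5}\}$ has conditional mean of length at most $n^{-2}$, and conditional covariance within $h^{1/2}/n$ of $\operatorname{Cov}D_j$. Form $T^*$ by using this truncated difference at regular steps, and an independent centered normal vector with covariance $\operatorname{Cov}D_j$ at the others. Markov's inequality with large $p$ gives the bound on $\Pr(T^*\ne T)$. Each step has conditional log moment generating function

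$$\tfrac12\lambda^T(\operatorname{Cov}D_j)\lambda+O(|\lambda|n^{-2}+|\lambda|^2h^{1/2}n^{-1}+|\lambda|^3n^{-6/5}),$$

with a nonrandom bound on the error. This gives (4). Q.E.D.

For functions bounded by a power of $n$, replacing $T$ by $T^*$ changes expectations by $O(n^{-k})$ for every $k$. We shall make this replacement without comment when applying (4).

The two random criteria can be treated together. Put $Z(G)=T(q_G)$, where

$$q_G=(K/|\det U|,\;0)\ \text{ for }ISE,\qquad q_G=(-K/|\det U|,\;2r/h)\ \text{ for }CV.$$

Below, $\pm$ means plus for $ISE$ and minus for $CV$. Note that $Er(X)=\|r\|^2=O(h^2)$. With braces denoting fractional parts, Taylor's formula gives

$$2r(x)/h=2\sum_i\partial_{u_i}f(x)\,(\{t_i(x)\}-\tfrac12)+O(h).\tag{5}$$

Let $V$ be a subspace spanned by integer vectors. Let $q^V$ and $Z^V$ be the averages of $q_G$ and $Z(G)$ over shifts of $\theta$ by the torus $V^\perp/(V^\perp\cap\mathbb Z^d)$. We identify a set $S$ with the span of the coordinate vectors $e_i$, $i\in S$. Thus $Z^\emptyset$ is the average over all origins.

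**Lemma 5:** $\sup|Z|=O_P(\sqrt L)$. For every $S$, the supremum of $|Z^S(G)-Z^S(G')|$ over $\operatorname{dist}_S(G,G')\le L^{-2}$ tends to zero in probability.

**Proof:** Separating the diagonal terms gives

$$\sum_z(\nu_z-np_z)^2=n+nh^{d/2}T(K,0)+O(nh^d).\tag{6}$$

With probability tending to one, all counts in all grids are $O(nh^d)$. This follows by summing the binomial tail bound $(enp/k)^k$, with $k$ a large multiple of $nh^d=h^{-2}$, over the cubes of one fixed grid of side $h$.

Suppose that $\operatorname{dist}(G,G')\le n^{-2}$. By Lemma 2 the left side of (6) changes by $O(nh^d)$, so $T(K,0)/|\det U|$ changes by $O(h^{d/2})$. The bounded function $r/h$ changes by $O(n^{-2})$ wherever the label is unchanged, so $T(0,2r/h)$ changes by $O(n^{-1/2})$. Hence $Z$ changes by $O(h^{d/2})$, simultaneously for all such pairs. By averaging, so does $Z^S$. It therefore suffices to prove the lemma on a net of size $n^{O(1)}$.

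The first claim now follows from (4). For the second, the first component of $q^S$ is

$$\pm|\det U|^{-1}\prod_{i\in S}1\{\lfloor t_i(x)\rfloor=\lfloor t_i(y)\rfloor\}\prod_{i\notin S}(1-|b_i\cdot(x-y)|)_+ .$$

For $CV$, its second component is (5) with the sum restricted to $S$. When $\operatorname{dist}_S=O(L^{-2})$, both components change by $O(L^{-2})$ unless $x$ or $y$ lies in a set of probability $O(L^{-2})$. So $Z^S(G)-Z^S(G')$ has variance $O(L^{-2})$. By (4) with $\lambda=L^{3/2}$, it exceeds $L^{-1/4}$ with probability $O(n^{-k})$ for every $k$. Q.E.D.

Hoeffding's decomposition shows that, apart from a term that does not depend on $G$,

$$\frac1{n(n-1)v}\sum_{i\neq j}K(X_i,X_j)=-\|r\|^2-h^{2+d/2}T(0,2r/h)+\frac{h^{d/2}}{(n-1)v}T(K,0).$$

Combine this with (1), (6) and Lemma 5. We find that $ISE$, and $CV$ apart from such a term, equal

$$h^2\{\Phi(U)+h^2Q(U)+h^{d/2}Z(G)+O_P(h^4+h^d)\},\tag{7}$$

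uniformly in $G$.

**Def:** Let $\Lambda(u)=\prod_i(1-|u_i|)_+$. Then $Y$ denotes the centered Gaussian field on orientations with covariance

$$\Gamma(P,P')=2R\int\Lambda(P^Tu)\Lambda(P'^Tu)\,du .$$

**Lemma 6:** Uniformly, $Z^\emptyset(G)=\pm Y_n(U)+o_P(1)$. Here the processes $Y_n$ are the same for both criteria, are tight in the space of continuous functions, and converge in law on orientations to $Y$. On any fixed nonempty compact set of orientations, a fixed continuous function plus $Y$ almost surely has a unique minimum point.

**Proof:** Put $Y_n(U)=T(\Lambda(B(x-y))/|\det U|,0)$. Its kernel is Lipschitz in $U$ in the supremum norm. By Lemma 4 its increments are $O(|U-U'|)$ in every $L^p$, and Kolmogorov's criterion gives tightness. Equations (3) and (4) identify the limit.

For $CV$, the second component of $q^\emptyset$ is $2(f-Ef(\cdot+hU\eta))/h$. Since $E\eta=0$, this is $h$ times a bounded function that is Lipschitz in $U$. By the same argument it contributes $O_P(h)$ uniformly.

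Distinct orientations give functions $\Lambda(P^Tu)$ with distinct supports, so $Y(P)-Y(P')$ has positive variance. A continuous Gaussian process with this property on a $\sigma$-compact metric space almost surely attains its supremum at no more than one point (Kim and Pollard, 1990, Lemma 2.6). Q.E.D.

## 4. The Selected Orientation

Until Theorem 2, assume $d\le4$. By (2), (7) and Lemma 5, with probability tending to one a minimizer lies in the **tube** $|U-P|\le h^{d/4}L$. We restrict attention to this tube and study the rough part $W=Z-Z^\emptyset$, together with $W^V=Z^V-Z^\emptyset$.

Let $J=0$ for $ISE$ and $J=\int f\,\nabla f\nabla f^T$ for $CV$. Let $w$ be the product probability on $\mathbb Z^d$ whose factors give mass $2/3$ to $0$ and mass $1/(\pi j)^2$ to each $j\ne0$. Put

$$\sigma_V^2(P)=2R\,w(V\setminus\{0\})+\tfrac13\sum_{i:\,e_i\in V}P_i^TJP_i .$$

For $V=\mathbb R^d$ this is $\sigma^2=2R(1-(2/3)^d)+\frac13\operatorname{tr}J$, which does not depend on $P$. Write $\rho_V=\sigma_V^2/\sigma^2$.

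**Lemma 7:** Both $\operatorname{Var}W^V$ and $\operatorname{Cov}(W^V,W)$ equal $\sigma_V^2(P)+O(L^{-2})$. Let $V(G,G')$ be the span of those $m\in\mathbb Z^d$, $|m|\le L^4$, for which $B^Tm$ is within $L$ of $B'^T\mathbb Z^d$. For this $V$,

$$\operatorname{Cov}(W(G)-W^V(G),\,W(G'))=O(L^{-2}).$$

**Proof:** For $|s|\le1$, the function $t\mapsto1\{\lfloor t+s\rfloor=\lfloor t\rfloor\}$ has mean $1-|s|$, and its other Fourier coefficients have modulus $|\sin\pi js|/(\pi|j|)$. Hence

$$K(x,x+hu)=\sum_mc_m(U^{-1}u)e^{2\pi im\cdot t(x)},\qquad\int|c_m|^2=w(m).$$

The sawtooth in (5) has coefficients of modulus $1/(2\pi|j|)$, whose squares sum to $1/12$. Thus, in the inner product of (3), extended to complex functions,

$$q^V=\sum_{m\in V\cap\mathbb Z^d}\phi_m+O(h),$$

where $\phi_m$ collects the terms containing $e^{2\pi im\cdot t(x)}$. The sum of $\langle\phi_m,\phi_m\rangle$ over nonzero $m\in V$ is $\sigma_V^2(P)+O(|U-P|)$.

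The Fourier transforms of $f^2$ and $f\nabla f\nabla f^T$ decrease rapidly, so

$$|\langle\phi_m,\phi'_{m'}\rangle|\le C\sqrt{w(m)w(m')}\,(1+|B^Tm-B'^Tm'|)^{-d-2}.$$

Both lattices are $c/h$-separated. By Schur's test, pairs at distance greater than $L$ contribute $O(L^{-2})$ in all. The remaining pairs form a partial matching. When $G=G'$ this matching is the diagonal, which proves the first claim. In general, a matched $m$ outside $V(G,G')$ has $|m|>L^4$. By the Cauchy–Schwarz inequality, these contribute at most $C\,w(|m|>L^4)^{1/2}=O(L^{-2})$. Q.E.D.

**Def:** Let $\kappa_k=dk(7-k)/8$ and $\kappa=\kappa_d$. An orientation is **balanced** if $\rho_S(P)\le\kappa_{|S|}/\kappa$ for every nonempty proper subset $S$. It is **strictly balanced** if all these inequalities are strict.

**Lemma 8:** Strictly balanced orientations exist and are dense among the balanced ones. If $J$ is a multiple of the identity, every orientation is strictly balanced. For any $V$ of dimension $k$, $\rho_V\le\max_{|S|=k}\rho_S$.

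**Proof:** Put $y_i=P_i^TJP_i/3$. Balance says that the sum of the $k$ largest $y_i$ is at most

$$\chi_k=\sigma^2\kappa_k/\kappa-2R\{(2/3)^{d-k}-(2/3)^d\}.$$

This sequence is strictly concave, with $\chi_0=0$ and $\chi_d=\sum y_i$. So equal $y_i$ give strict balance.

If the $y_i$ are unequal, an arbitrarily small rotation of two columns brings a largest and a smallest strictly closer, preserving their sum. In particular, an orientation minimizing $\sum y_i^2$ has equal $y_i$. At a balanced orientation, equality in the $k$th constraint forces a gap between the $k$th and $(k+1)$st largest values, by strict concavity. The same rotation therefore makes every constraint strict.

Finally, on $V$ some $k$ coordinates determine the other $d-k$, so $w(V)\le(2/3)^{d-k}$, with equality for coordinate subspaces. Also, $V$ contains at most $k$ of the $e_i$. Q.E.D.

The numbers $\kappa_k$ count grids. Let $\tau=h^{d/4-1}L^2$. The set of matrices within $\tau$ of $h^{-1}O(d)$ contains a unit ball about each $B$ in the tube. Given the first $j-1$ rows of such a matrix, the $j$th has length $h^{-1}+O(\tau)$, and its projection on their span is $O(\tau)$. It therefore ranges over a set of volume

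$$O(\tau^jh^{j-d})=h^{\kappa_{j-1}-\kappa_j}L^{O(1)}.$$

Comparison of volumes gives two bounds.

(A) For $|S|=k$, any subset of the tube has an $L^{-2}$-net for $\operatorname{dist}_S$ of size at most $h^{-\kappa_k}L^{O(1)}$.

(B) Fix $G'$. In a family of grids in the tube whose matrices $B$ are 1-separated, at most $h^{\kappa_k-\kappa}L^{O(1)}$ members have $\dim V(G,G')=k$.

For (B), there are $L^{O(1)}$ choices of $k$ independent vectors $m$ and of their partners $m'$. The Gram determinant of the $m$ is a positive integer, so each choice determines $B^T$ on their span to within $L^{O(1)}$. After an orthogonal multiplication on the left, this fixes the first $k$ rows of $B$ to that accuracy. The volume bound applies to the remaining rows.

**Prop:** Put $\xi=-W/\sigma$ and $\mu=\sqrt{2\kappa L}$.

(i) Over the tube, $\sup\xi\le\mu+o_P(1)$.

(ii) Over the part of the tube with $P$ in a fixed compact set of unbalanced orientations, $\sup\xi\le(1-c)\mu$ with probability tending to one.

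(iii) Let $N$ be an open set containing a balanced orientation. Over grids with $P\in N$ and $|U-P|\le h^{d/4}/L$, we have $\sup\xi\ge\mu-o_P(1)$.

**Proof:** Put $\xi^V=-W^V/\sigma$ and fix $\delta>0$.

(i) By (4) and Lemma 7, $\Pr(\xi>\mu+\delta)\le Ch^\kappa e^{-\delta\mu}$. Since $L^{O(1)}e^{-\delta\mu}\to0$, the claim follows from (A) and Lemma 5.

(ii) By a finite covering, assume that $\rho=\rho_S(P)>\kappa_k/\kappa$ throughout the compact set, for one $S$ of size $k$. For a small fixed $\epsilon$, (4) gives

$$\Pr(\xi^S>(\rho-2\epsilon)\mu)\le Ch^{\kappa(\rho-2\epsilon)^2/\rho}\le Ch^{\kappa_k+\epsilon}.$$

By (A) and Lemma 5, with probability tending to one $\xi^S\le(\rho-\epsilon)\mu$ for all the grids considered. Applying (4) to $\mu\xi-\epsilon\mu\xi^S$ gives

$$\Pr\big(\xi\ge(1-\epsilon^2/4)\mu,\ \xi^S\le(\rho-\epsilon)\mu\big)\le Ch^{\kappa(1+\epsilon^2/2)}.$$

A second use of (A) and Lemma 5 proves (ii).

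(iii) By Lemma 8 we may replace $N$ by a smaller nonempty open set on which $\kappa\rho_V\le\kappa_k-\epsilon$ whenever $0<k=\dim V<d$. The matrices $B$ allowed in (iii) fill a volume of order

$$h^{-d^2}(h^{d/4}/L)^{d(d+1)/2}=h^{-\kappa}L^{-d(d+1)/2}.$$

Take a maximal 1-separated family $\mathcal F$ of them, with $\theta=0$. Its size is at least of this order.

Put $\lambda=\mu-3\delta$. Let $\mathcal V$ be the collection of the $L^{O(1)}$ subspaces spanned by integer vectors of length at most $L^4$. For each grid in $\mathcal F$ define

$$\psi=e^{\lambda\xi-\lambda^2/2}\,1\{|\xi-\lambda|\le\delta,\ \ \xi^V\le\lambda\rho_V+L^{1/4}\text{ for all }V\in\mathcal V\}.$$

Then

$$\psi\le e^{(\lambda+\delta)^2/2}\le Ch^{-\kappa}e^{-2\delta\mu}.\tag{8}$$

Under the weight $e^{\lambda\xi^*-\lambda^2/2}$, the Laplace transform of $\xi^*-\lambda$ tends to that of a standard normal variable, by (4) and Lemma 7. By (4) again, failure of the constraint for any one $V$ has weighted mass at most $Ce^{-\sqrt L/2}$. Hence $E\psi\to\pi_\delta$ uniformly, where $\pi_\delta$ is the standard normal probability of $[-\delta,\delta]$.

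We now bound $|\mathcal F|^{-2}\sum E\psi\psi'$, sorting the ordered pairs by the dimension $k$ of $V=V(G,G')$.

If $k=0$, then $(\xi,\xi')$ has covariance matrix $I+O(L^{-2})$. Drop the constraints involving $\mathcal V$ and repeat the Laplace transform argument in two variables. This gives $E\psi\psi'\le\pi_\delta^2+o(1)$ uniformly.

If $0<k<d$, the constraint on $\xi^V$ gives

$$\psi\psi'\le\exp\{\lambda(\xi-\xi^V+\xi')+\lambda^2\rho_V+\lambda L^{1/4}-\lambda^2\}.$$

By Lemma 7 the variable in parentheses has variance $2-\rho_V+O(L^{-2})$. Thus $E\psi\psi'\le h^{-\kappa\rho_V-o(1)}$. By (B) these pairs are a fraction at most $h^{\kappa_k}L^{O(1)}$ of the whole, so they contribute at most $h^{\epsilon-o(1)}$.

If $k=d$, which includes $G=G'$, then (B) and (8) bound the contribution by $L^{O(1)}e^{-2\delta\mu}$.

The average of $\psi$ over $\mathcal F$ therefore tends to $\pi_\delta>0$ in mean square. With probability tending to one some $\psi$ is positive, and that grid has $\xi\ge\mu-4\delta$. Q.E.D.

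We can now give the main result.

**Theorem 2:** Let $f$ be a Schwartz density, in coordinates where $I_f=6I$. Let $P_{ISE}$ be the orientation of a minimizer of $ISE$ over all affine grids, and $P_{CV}$ that of a minimizer of $CV$ over moderate grids. Let $\mathcal B$ be the set of orientations that are balanced for $J=\int f\nabla f\nabla f^T$.

(a) If $d=2$ or $3$, then $(P_{ISE},P_{CV})$ converges in law to

$$(\arg\min Y,\ \arg\max\nolimits_{\mathcal B}Y).$$

The first component is uniformly distributed.

(b) If $d=4$, the pair converges in law to

$$(\arg\min(Q+Y),\ \arg\min\nolimits_{\mathcal B}(Q-Y)).$$

The first component has full support. It is uniform if and only if $Q$ is constant on orientations.

(c) If $d\ge5$, both orientations approach in probability the set that minimizes $Q$.

Moreover, for $d\le4$,

$$\frac{h^{-2}\inf ISE-(1+d/2)}{h^{d/2}}+2\sqrt{\kappa R\,(1-(2/3)^d)L}$$

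converges in law to $\min Y$ when $d=2,3$, and to $\min(Q+Y)$ when $d=4$.

**Proof:** By Lemma 3 it suffices to treat minimizers over moderate grids, for each $M$. If $d\ge5$, then $h^{d/2}\sqrt L=o(h^2)$, and (c) follows from (2), (7) and Lemma 5.

For $d\le4$ put $\Psi_n=\pm Y_n+1\{d=4\}Q$. Subtract $(1+d/2)h^2$ from (7), divide by $h^{2+d/2}$, and add $\sigma\mu$. By Lemma 6 the result is, uniformly in the tube,

$$\Big[h^{-d/2}(\Phi(U)-1-d/2)+\sigma(\mu-\xi)\Big]+\Psi_n(P)+o_P(1).$$

By (2) and the Proposition, the bracket is everywhere at least $-o_P(1)$. It tends uniformly to infinity in probability over compact sets of unbalanced orientations. Its infimum over any open set containing a balanced orientation is $o_P(1)$.

Cover the balanced orientations by finitely many small balls and use the asymptotic equicontinuity of $\Psi_n$. The infimum of the display is then the minimum of $\Psi_n$ over balanced orientations, up to $o_P(1)$. The orientation of a minimizer approaches the balanced set and attains that minimum up to $o_P(1)$.

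For $ISE$ every orientation is balanced, by Lemma 8. The uniqueness in Lemma 6 now identifies every subsequential limit in law of $(Y_n,P_{ISE},P_{CV})$. This proves all the assertions of convergence.

The covariance $\Gamma$ is invariant under left multiplication by orthogonal matrices, so $\arg\min Y$ is uniform. By the Cameron–Martin theorem, the laws of $Y$ and $Y-s\Gamma(\cdot,P')$ are equivalent. The function $\Gamma(\cdot,P')$ has its unique maximum at $P'$, so taking $s$ large proves full support in (b).

Finally, $Q(\arg\min(Q+Y))\le Q(\arg\min Y)$ always. The invariant event $\sup|Y|<\epsilon$ has positive probability. Given this event, the left side is at most $\min Q+2\epsilon$, while $\arg\min Y$ is still uniform. If $Q$ is not constant, the two sides therefore have different expectations. Q.E.D.

Part (a) has a direct interpretation. Averaging (7) over origins shows that, for $d\le3$, the grid $A=hP$ has average $ISE$ equal to

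$$h^2\{1+d/2+h^{d/2}(Y_n(P)+o_P(1))\}.$$

So when every orientation is balanced, cross-validation asymptotically selects the orientation whose average error is *largest* among Terrell's tied grids. The relative loss tends to zero, since the tie is exact to first order.

## 5. Some Examples

Suppose that $f(x)=\prod g_i(x_i)$. Then $I_f$ is diagonal, and in the original coordinates the tied grids are $A=hDP$ with $D$ diagonal. Put

$$\gamma_i=\frac{\int g_i^2\int(g_i'')^2}{\left(\int(g_i')^2\right)^2}-3 .$$

In the standard coordinates, let $\omega$ have density proportional to the squared modulus of the Fourier transform of $f$. Its coordinates are independent and symmetric, with variance $6/R$ and excess kurtoses $\gamma_i$. Since $\|\partial_a^2f\|^2=R\,E(a\cdot\omega)^4$,

$$Q(P)=\text{constant}+\frac1{40R}\sum_i\gamma_i\sum_jP_{ij}^4 .$$

Each inner sum lies between $1/d$ and $1$. If all $\gamma_i<0$, the only minimizing orientation gives rectangular bins along the independent components. If all $\gamma_i>0$ and a Hadamard matrix of order $d$ exists, the minimizers are exactly the Hadamard matrices divided by $\sqrt d$, and the bins are rhombic. The logistic density, with $\gamma=4/7$, is of the second kind.

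As a second example, take an equal mixture of two unit normal clusters centered at $\pm\alpha e_1$, with $\alpha>0$. Only $\gamma_1$ can be nonzero. Put $y=e^{-\alpha^2}$. The moments of orders $0,2,4$ of $e^{-\omega^2}\cos^2\alpha\omega$ are proportional to

$$m_0=1+y,\qquad m_2=\tfrac12(1+y)-\alpha^2y,\qquad m_4=\tfrac34(1+y)+(\alpha^4-3\alpha^2)y .$$

Hence $\gamma_1$ has the sign of $m_0m_4-3m_2^2=\alpha^4y(1-2y)$.

Only the first diagonal entry of $D$ differs from the rest. So the bins are rhombic exactly when all $P_{1j}^2=1/d$, and rectangular exactly when some $P_{1j}^2=1$. When $\alpha^2>\log2$, which includes every bimodal case, the rhombic grids are therefore precisely the minimizers of $Q$, and the rectangular grids are precisely its maximizers. When $\alpha^2<\log2$ the roles are reversed. For bimodal data of this kind the best histogram of the sample is asymptotically rhombic when $d\ge5$, although its orientation is asymptotically uniform when $d\le3$.

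Lastly, consider the set $\mathcal B$. By symmetry, $J$ is a multiple of the identity for elliptical densities and for linear images of densities with independent, identically distributed coordinates. In those cases every orientation is balanced.

This is not always so. In the plane, the identity orientation is unbalanced if $2J_{11}-3J_{22}>10R/3$. For a product density,

$$J_{ii}=\frac{6\beta_i}R\int f^3,\qquad\beta_i=\frac{\int g_i(g_i')^2\int g_i^2}{\int(g_i')^2\int g_i^3}.$$

Let $g_2$ be the normal density $\varphi$, so that $\beta_2=2/3$. Since $\int f^3\ge R^2$, it suffices that $\beta_1>23/18$. Take $g_1(x)=(1-Hs)\varphi(x)+H\varphi(x/s)$. As $s\to0$, $\beta_1$ tends to a limit that grows linearly with $H$, so the condition can be met. For such a density, the probability that cross-validation selects an orientation in a small fixed neighborhood of the independent axes tends to zero.

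## 6. Acknowledgments

The family of tied grids is due to Terrell(1985). The martingale treatment of squared error follows Hall(1984). The opposite signs of the noise in $ISE$ and $CV$ are familiar from Hall and Marron(1987). The balance condition and the truncated second moment argument adapt ideas from random energy models, particularly the nonhierarchical model of Bolthausen and Kistler(2006). The bound on $w(V)$ is the argument of Odlyzko(1988). The kurtosis formula of Section 5 is a frequency-domain analogue of the contrasts used in independent component analysis (Comon, 1994).
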